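# Randomization and volume contraction in constrained average-cost control of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much an optimal stable policy may have to randomize in a noise-free linear system with finitely many actions. An average cost is minimized over policies and initial distributions, under $m$ average constraints and the usual compactness and continuity conditions. For a given matrix, the supremum of the entropy needed per step is $\max\{\log(m+1),\Lambda\}$, where $\Lambda$ is the sum of $\log(1/|\lambda|)$ over the eigenvalues with $0<|\lambda|<1$. A convex combination of $m+1$ deterministic policies always suffices if and only if $\Lambda=0$. For integer matrices and inputs, and costs of at least logarithmic growth, it suffices under any additive i.i.d. noise. For general linear systems, nonatomic noise does not guarantee this.

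**Keywords** Markov decision processes · Constraints · Stable measures · Entropy · Amenable groups

**Mathematics Subject Classification** 90C40 · 37A20 · 37A35

## 1 Introduction

We study Markov decision problems in which a long-run average cost is minimized, over policies and initial distributions, under $m$ average-cost constraints. Under standard conditions some optimal policy is *stable*, that is, stationary and started from one of its invariant distributions. González-Hernández and Villarreal (2009) considered optimal stable policies that are convex combinations of $m+1$ deterministic ones. Their examples rest on two linear systems, an inventory $x_{t+1}=x_t+a_t-D_t$ and a noise-free contraction $x_{t+1}=\alpha x_t+(1-\alpha)a_t$. We ask whether only the constraints can force a stable policy to randomize in such systems, or whether the linear part can do so too.

We answer this for noise-free systems $x_{t+1}=Lx_t+b(a_t)$ with finitely many actions. If the number of actions in use is measured by the exponential of their entropy given the state, then $m+1$ must be replaced by

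$$\max\Big\{m+1,\ \prod_{0<|\lambda|<1}|\lambda|^{-1}\Big\},$$

where $\lambda$ runs over the eigenvalues of $L$. This bound is sharp for every $L$ and $m$ (Theorem 2). Thus contraction creates a need for randomness, whereas expansion creates the familiar need for information (Nair and Evans 2004). The reason is that every extreme stable measure of such a system is deterministic either forward or backward in time (Theorem 3). Our lower bounds concern stable policies only.

It is known that $m$ randomizations suffice in finite unichain models (Ross 1989), and Borkar (1994) treats countable models. On Borel spaces, reductions to $m+1$ actions per state, or to one action in the atomless case, are available for discounted and uniformly absorbing models (Feinberg and Piunovskiy 2019; Feinberg et al. 2020; Dufour and Prieto-Rumeau 2025). For average costs, optimal stable policies exist (Hernández-Lerma et al. 2003), and Arapostathis and Yüksel (2023) obtain deterministic ones in unconstrained problems under further conditions on the transition law. González-Hernández and Villarreal (2009, Theorem 2) state the bound $m+1$ for all nonatomic transition laws. Our last example shows that this statement needs additional hypotheses. Theorem 4 proves a stronger conclusion for integer matrices and inputs.

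Stable measures of a noise-free system are circulations in the sense of Lovász (2021), and Yu et al. (2026) give a general residual-graph criterion for extreme flows. We use the dimension argument of Dubins (1962) and then eliminate cycles, as Bowen et al. (2021) do for fractional matchings. Next we exploit amenability, in the spirit of the work of Adams (1990) on trees; see Kun and Tóth (2025) for the different behavior of circulations without it. Our entropy estimate is a variant of the inequality of Ruelle (1978). The use of uniquely ergodic subshifts in examples comes from ergodic optimization (Jenkinson 2006).

Section 2 describes the model. Section 3 solves the noise-free problem, and Sect. 4 treats additive noise. Section 5 contains the examples, including those that prove sharpness.

## 2 Preliminaries

Consider a model $(\mathbb X,\mathbb A,A,Q,c,d_1,\dots,d_m)$ with $m\ge0$. The state space $\mathbb X$ and the action space $\mathbb A$ are Borel spaces. The set $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel and contains the graph of a measurable selector. The transition law $Q$ is a stochastic kernel on $\mathbb X$ given $\mathbb K$, and $c,d_i:\mathbb K\to[0,\infty)$ are measurable. The control problem (CP) is to minimize

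$$\limsup_{N\to\infty}\frac1N\,\mathrm E_\nu^\pi\sum_{t<N}c(x_t,a_t)$$

over all policies $\pi$ and initial distributions $\nu$ for which the same expression with $d_i$ in place of $c$ is at most $k_i$, for $i=1,\dots,m$.

**Hypothesis 1**

(a) Some pair $(\pi,\nu)$ satisfies the constraints and has finite cost.

(b) The sets $\{(x,a)\in\mathbb K:c(x,a)\le r\}$ are compact.

(c) Each $d_i$ is lower semicontinuous.

(d) $Q$ is weakly continuous on $\mathbb K$.

**Definition 1** A *control* is a stochastic kernel $\varphi$ on $\mathbb A$ given $\mathbb X$ with $\varphi(A(x)|x)=1$.

(a) It is *$\ell$-randomized* if $\varphi(\cdot|x)=\sum_{i=1}^{\ell}\alpha_i\delta_{f_i(x)}$ for measurable selectors $f_i$ and constant weights $\alpha_i\ge0$.

(b) It has *at most $m$ randomizations* if $\sum_x(|\operatorname{supp}\varphi(\cdot|x)|-1)\le m$.

A control as in (b) is $(m+1)$-randomized. Indeed, at each state where it randomizes, cut $[0,1)$ into intervals whose lengths are the probabilities of the actions. Altogether there are at most $m$ cuts, and each of the resulting intervals defines a selector.

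For a signed measure $\mu$ on $\mathbb K$, let $\hat\mu$ be its marginal on $\mathbb X$, let $\mu Q=\int Q(\cdot|x,a)\,\mathrm d\mu$, and let $\langle\mu,g\rangle=\int g\,\mathrm d\mu$.

**Definition 2** A probability measure $\mu=\hat\mu\otimes\varphi$ on $\mathbb K$ is *stable* if $\langle\mu,c\rangle<\infty$ and $\hat\mu=\mu Q$. It is *optimal* if it minimizes $\langle\mu,c\rangle$ among the stable measures with $\langle\mu,d_i\rangle\le k_i$ for all $i$. In that case $\varphi$ is an *optimal stable control*.

The following result is due to Hernández-Lerma et al. (2003, Theorem 3.2 and Lemma 3.5).

**Theorem 1** *Under Hypothesis 1 there is an optimal stable measure. For every such measure $\hat\mu\otimes\varphi$, the stationary policy $\varphi$ with initial distribution $\hat\mu$ solves the CP.*

A stable measure $\mu$ defines a stationary Markov process $e_t=(x_t,a_t)$, $t\in\mathbb Z$, in which $e_0$ has law $\mu$. A Borel set $B\subset\mathbb X$ is *invariant* if $1_B(x_0)=1_B(x_1)$ almost surely. The normalized restriction of $\mu$ to a nonnull invariant set is stable. We call $\mu$ *ergodic* if every invariant set has measure 0 or 1. Put

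$$V(\mu):=\{\gamma=w\mu:\ w\in L^\infty(\mu),\ \hat\gamma=\gamma Q\}.$$

Then $\mu$ is an extreme point of the set of stable measures if and only if $\dim V(\mu)=1$.

**Lemma 1** *Under Hypothesis 1 there is an optimal stable measure with $\dim V(\mu)\le m+1$.*

*Proof* The optimal measures form a nonempty convex set, which is tight by Hypothesis 1(b) and weakly closed by (b)–(d). By the theorems of Prokhorov and Krein–Milman it has an extreme point $\mu$.

Suppose that $\gamma\in V(\mu)$ satisfies the $m+1$ equations $\gamma(\mathbb K)=0$ and $\langle\gamma,d_i\rangle=0$. For small $t$, the measures $\mu\pm t\gamma$ are stable and satisfy the constraints. Optimality gives $\langle\gamma,c\rangle=0$, and extremality then gives $\gamma=0$. □

## 3 Solution of the control problem without noise

**Hypothesis 2** The set $\mathbb X$ is a Borel subset of $\mathbb R^p$, the set $\mathbb A$ is finite, and $Q(\cdot|x,a)=\delta_{Lx+b(a)}$ on $\mathbb K$, for a real matrix $L$ and a map $b:\mathbb A\to\mathbb R^p$.

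Counting eigenvalues with algebraic multiplicity, and writing $H(\cdot|\cdot)$ for conditional Shannon entropy, define

$$\Lambda(L):=\sum_{0<|\lambda|<1}\log\frac1{|\lambda|},\qquad H(\mu):=H(a_0|x_0).$$

An $\ell$-randomized control has entropy at most $\log\ell$ at every state.

**Theorem 2** *Fix $L$ and $m$, and let $h^*:=\max\{\log(m+1),\Lambda(L)\}$.*

(a) *Under Hypotheses 1 and 2 there is an optimal stable measure with $H(\mu)\le h^*$. If $\Lambda(L)=0$, its control can be chosen with at most $m$ randomizations.*

(b) *For every $h<h^*$ there is a problem satisfying Hypotheses 1 and 2 whose only optimal stable measure has $H(\mu)>h$.*

(c) *If $\Lambda(L)>0$, then for every $\ell$ there is a problem satisfying Hypotheses 1 and 2 in which no optimal stable control is $\ell$-randomized.*

*In (b) and (c) one can take $\mathbb X=\mathbb R^p$, all actions admissible, and continuous costs.*

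Call $\mu$ *deterministic* if $e_0$ is almost surely a function of $x_0$, and *backward deterministic* if $e_0$ is almost surely a function of $x_1$.

**Theorem 3** *Under Hypothesis 2, a stable measure is extreme if and only if it is ergodic and either deterministic or backward deterministic.*

The proofs use three lemmas. Throughout this section Hypothesis 2 holds and $\mu$ is stable.

**The graph of a stable measure** Write $\mathbb R^p=N\oplus W$, with $L$ nilpotent on $N$ and invertible on $W$. Accordingly write $x=(z,v)$ and $b=(b^N,b^W)$. Since $z_0=\sum_{j=1}^pL^{j-1}b^N(a_{-j})$, the measure $\hat\mu$ is carried by $S\times W$, where $S$ is the finite set of all such sums.

We regard $e=(x,a)$, with $x=(z,v)\in S\times W$, as an edge of *type* $(z,a)$ from $s(e):=x$ to $r(e):=Lx+b(a)$. There are finitely many types. On the edges of one type, both $s$ and $r$ are injective.

Both maps carry $\mu$ to $\hat\mu$ and have finite fibers. Disintegrate $\mu$ over each of them, and let $\mathbb G$ be the set of edges with positive conditional probability in both disintegrations. Then $\mu(\mathbb G)=1$, and for Borel $C\subset\mathbb G$,

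$$\mu(C)=0\iff\hat\mu(s(C))=0\iff\hat\mu(r(C))=0.\tag{1}$$

A *cycle* is a closed walk along distinct edges $e^1,\dots,e^k$ of $\mathbb G$, with $k\ge1$. Each edge may be traversed forward ($\epsilon_i=1$) or backward ($\epsilon_i=-1$). The signed measure $\sum_i\epsilon_i\delta_{e^i}$ then has the same image under $s$ and under $r$.

**Lemma 2** *If $\hat\mu$ is nonatomic and $\dim V(\mu)<\infty$, then almost no edge lies on a cycle.*

*Proof* A cycle is determined by its first edge and its word of types and signs, and there are countably many words. If the lemma fails, one word traces a cycle $e=T_1e,T_2e,\dots,T_ke$ for all $e$ in a Borel set $C$ of positive measure. The maps $T_i$ are Borel and injective. Consecutive edges share an endpoint, so (1) shows that the image of $\mu|_C$ under each $T_i$ is absolutely continuous with respect to $\mu$.

Shrink $C$, keeping $\mu(C)>0$, so that these images have bounded densities. Shrink it again so that the sets $T_i(C)$ are pairwise disjoint; this is possible because the distinct points $T_ie$ are separated by sets of a countable base. For Borel $C'\subset C$ we then have

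$$\sum_{i=1}^k\epsilon_i\,(T_i)_*(\mu|_{C'})\in V(\mu),$$

and the restriction of this measure to $C$ is $\epsilon_1\mu|_{C'}$. Since $\mu$ is nonatomic, $C$ contains infinitely many disjoint nonnull sets. Hence $\dim V(\mu)=\infty$, a contradiction. □

**Lemma 3** *Suppose that almost no edge lies on a cycle. Then there is an invariant set $B$ such that $\mu$ is deterministic on $B$ and backward deterministic on its complement.*

*Proof* Delete the edges that lie on cycles, so that $\mathbb G$ becomes a forest.

The maps $v\mapsto Lv+b^W(a)$ generate a countable group $\Gamma_0$ of affine maps of $W$. Its translations form an abelian normal subgroup with cyclic quotient. Therefore $\Gamma=\operatorname{Sym}(S)\times\Gamma_0$ is amenable. It acts on $S\times W$, and the endpoints of each edge lie in one orbit.

We use the theorem of Ornstein and Weiss (1980) and Connes et al. (1981). For a Borel action of a countable amenable group with a quasi-invariant probability measure, it says that, off an invariant null set, the orbit relation is an increasing union of Borel equivalence relations $R_n$ with finite classes. Apply it to a convex combination, with positive weights, of all the translates of $\hat\mu$. If $\mathbb G_n$ is the set of edges of $\mathbb G$ with $R_n$-equivalent endpoints, we obtain

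$$\varepsilon_n:=1-\mu(\mathbb G_n)\longrightarrow0.$$

The components of $\mathbb G_n$ are finite trees. Root each at its lexicographically least vertex, and let $D_n\subset\mathbb G_n$ be the Borel set of edges directed away from the root. A vertex has at most one parent, which gives two facts.

(i) At most one edge of $D_n$ enters a vertex, and at most one edge of $\mathbb G_n\setminus D_n$ leaves it.

(ii) If an edge of $D_n$ enters a vertex, then every edge of $\mathbb G_n$ leaving it is in $D_n$.

By (ii), $\mathrm P(e_0\in D_n,\ e_1\notin D_n)\le\varepsilon_n$. By stationarity, $\mathrm P(e_0\notin D_n,\ e_1\in D_n)$ has the same value. Thus

$$\mathrm E\,|1_{D_n}(e_0)-1_{D_n}(e_1)|\le2\varepsilon_n.\tag{2}$$

Let $u$ be a weak limit point of $(1_{D_n})$ in $L^2(\mu)$. Then $0\le u\le1$, and (2) gives $u(e_0)=u(e_1)$ almost surely. As $e_0$ and $e_1$ are conditionally independent given $x_1$, the common value is a function $\bar u(x_1)$. Hence $u(e_0)=\bar u(x_0)=\bar u(x_1)$.

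Now take copies $e'_{-1}$ of $e_{-1}$ and $e'_0$ of $e_0$, conditionally on $x_0$, so that the four edges are conditionally independent given $x_0$. Each pair made of an entering and a leaving edge has the law of $(e_0,e_1)$. By (2), outside an event of probability $O(\varepsilon_n)$, all four edges belong to $\mathbb G_n$ and either all or none belong to $D_n$. By (i), the first alternative holds if $e_0\ne e'_0$, and the second holds if $e_{-1}\ne e'_{-1}$. Therefore

$$\mathrm P(e_0\ne e_0',\ e_0\notin D_n)\to0,\qquad \mathrm P(e_{-1}\ne e_{-1}',\ e_0\in D_n)\to0.$$

Passing to the weak limit gives

$$\mathrm E\big[(1-\bar u(x_0))1_{\{e_0\ne e'_0\}}\big]=0=\mathrm E\big[\bar u(x_0)1_{\{e_{-1}\ne e'_{-1}\}}\big].$$

A random variable that equals an independent copy of itself is constant. So $B=\{\bar u<1\}$ has the required properties. □

**Lemma 4** *If $\mu$ is backward deterministic, then $H(\mu)\le\Lambda(L)$.*

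*Proof* Let $w_t$ be the type of $e_t$, and let $q$ be the number of types. By assumption $w_{t-1}=\tau(x_t)$ for a Borel map $\tau$. Fix $\delta\in(0,1/4)$, and choose compact sets $K_w\subset\{\tau=w\}$ whose union $K$ has $\hat\mu(K)>1-\delta$. Let $\varepsilon>0$ be less than half the distance between any two of them.

Split $W$ into invariant subspaces according to the modulus $\rho$ of the eigenvalues. On such a subspace, $\|L^{-j}\|\le Cn^p\max\{1,\rho^{-n}\}$ for $0\le j\le n$. Take a product of grids whose meshes are inversely proportional to these bounds. This gives a set $Y_n\subset W$ with

$$\log|Y_n|\le n\Lambda(L)+O(\log n)$$

such that for each $(z,v)\in K$, some $y\in Y_n$ satisfies $\|L^{-j}(v-y)\|\le\varepsilon$ for $0\le j\le n$. Let $y$ be the first such point for $x_0$ if $x_0\in K$, and a fixed point of $Y_n$ otherwise.

For $0\le j<n$, run the recursion $v_{t-1}=L^{-1}(v_t-b^W(a_{t-1}))$ for $j$ steps, starting from $y$ in place of $v_0$. If $x_0\in K$, this produces from $(y,z_0,w_{-1},\dots,w_{-j})$ a point within $\varepsilon$ of $x_{-j}$. If also $x_{-j}\in K$, the nearest set $K_w$ identifies $w_{-j-1}$. This guess fails with probability at most $2\delta$. By Fano's inequality and the chain rule,

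$$H(w_{-n},\dots,w_{-1})\le\log|Y_n|+\log|S|+n\big(h_2(2\delta)+2\delta\log q\big),$$

where $h_2$ is the binary entropy. The left side is at least $H(a_{-n},\dots,a_{-1}|x_{-n})$. This equals $nH(\mu)$, by the Markov property and because $x_{-n}$ and the actions determine the later states. Divide by $n$, let $n\to\infty$, and then let $\delta\to0$. □

*End of the proof of Theorem 2(a)* Take $\mu=\hat\mu\otimes\varphi$ as in Lemma 1, and let $X_0$ be the set of atoms of $\hat\mu$. By (1), an edge of $\mathbb G$ is an atom of $\mu$ exactly when one, and then each, of its endpoints is in $X_0$. So $X_0$ is invariant.

By Poincaré recurrence, each of these edges lies on a cycle in $X_0$, and every cycle in $X_0$ gives an element of $V(\mu)$. Finitely many cycles therefore span all the others, so the graph on $X_0$ is finite. Its cycle space has dimension

$$\#\text{edges}-\#\text{vertices}+\#\text{components}\le m+1.$$

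Hence $\sum_{x\in X_0}(|\operatorname{supp}\varphi(\cdot|x)|-1)\le m$.

If $\hat\mu(X_0)<1$, Lemmas 2 and 3 apply to the normalized restriction of $\mu$ to the complement of $X_0$. They split that complement into invariant sets $X_1$ and $X_2$, with $\mu$ deterministic on $X_1$ and backward deterministic on $X_2$. By Lemma 4,

$$H(\mu)\le\hat\mu(X_0)\log(m+1)+\hat\mu(X_2)\Lambda(L)\le h^*.$$

If $\Lambda(L)=0$, Lemma 4 shows that $\mu$ is deterministic on $X_2$ as well. Replacing $\varphi$ by a selector on a null set leaves at most $m$ randomizations. □

Parts (b) and (c) are proved in Sect. 5.

*Proof of Theorem 3* Let $\dim V(\mu)=1$. Restrictions of $\mu$ to invariant sets belong to $V(\mu)$, so $\mu$ is ergodic. The decomposition above used only the bound on $\dim V(\mu)$, so it applies with $m=0$. It shows that $\mu$ is deterministic on $X_0\cup X_1$ and backward deterministic on $X_2$. One of these two sets has full measure.

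Conversely, let $\mu$ be ergodic and let $w\mu\in V(\mu)$. This means that $\mathrm E[w(e_0)|x_0=x]=\mathrm E[w(e_0)|x_1=x]$ almost everywhere. If $\mu$ is deterministic, then $w(e_0)=\bar w(x_0)$ and $\bar w(x_1)=\mathrm E[\bar w(x_0)|x_1]$. The variables $\bar w(x_0)$ and $\bar w(x_1)$ have the same $L^2$ norm, so they coincide. By ergodicity $w$ is constant. In the backward deterministic case, exchange $x_0$ and $x_1$. □

## 4 Solution of a control problem with noise

We now allow an arbitrary noise law and an arbitrary Borel action space, but require the inputs to lie in a lattice preserved by $L$.

**Hypothesis 3**

(a) The set $\mathbb X$ is a Borel subset of $\mathbb R^p$. On $\mathbb K$, the measure $Q(\cdot|x,a)$ is the law of $Lx+b(a)+\xi$, where $L$ has integer entries, $b:\mathbb A\to\mathbb Z^p$ is measurable, and $\xi$ is a random vector with a fixed law.

(b) For some constant $C$ we have $\log(1+\|x\|)\le C(1+c(x,a))$ on $\mathbb K$.

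Condition (b) holds whenever $\mathbb X$ is bounded.

**Theorem 4** *Under Hypotheses 1 and 3 there is an optimal stable control with at most $m$ randomizations. If the law of $\xi$ is nonatomic, there is a deterministic optimal stable control.*

Given $\mu=\hat\mu\otimes\varphi$, call $g\in L^\infty(\mu)$ *centered* if $\int g(x,a)\varphi(\mathrm da|x)=0$ almost everywhere.

**Lemma 5** *Assume Hypothesis 3. Let $\mu$ be stable, and let $g\ne0$ be centered. Then there are bounded measurable functions $h$ and $\chi$ on $\mathbb X$ such that $(h+\chi g)\mu\in V(\mu)$ and $\chi g\ne0$ in $L^\infty(\mu)$.*

*Proof* Assume $|g|\le1$. Let $\xi_t=x_{t+1}-Lx_t-b(a_t)$, and let $\theta_t$ be the fractional part of $x_t$. Then $\theta_{t+1}=L\theta_t+\xi_t$ modulo $\mathbb Z^p$. Define

$$\mathcal E=\sigma(\theta_j,\xi_j:j\in\mathbb Z),\qquad\mathcal P_t=\sigma(x_t,\,e_j:j<t),\qquad\mathcal T_t=\mathcal E\vee\sigma(e_j:j\ge t),$$

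and let $\mathcal T=\bigcap_t\mathcal T_t$.

The field $\mathcal E$ is generated by $\mathcal E_t:=\sigma(\theta_j,\xi_{j-1}:j\le t)\subset\mathcal P_t$ and by $(\xi_j)_{j\ge t}$. The latter sequence is a function of $(e_j)_{j\ge t}$ and is independent of $\mathcal P_t\vee\sigma(a_t)$. By the Markov property, therefore, $\mathcal P_t$ and $\mathcal T_t$ are conditionally independent given $(\mathcal E,x_t)$, and $a_t$ has conditional law $\varphi(\cdot|x_t)$ given $(\mathcal E,x_t)$. Moreover,

$$\mathrm E[Y|\mathcal T_t]=\mathrm E[Y|\mathcal E_t,x_t]\quad\text{for bounded $\mathcal P_t$-measurable }Y.\tag{3}$$

*Step 1.* We show that $\mathcal T\subset\mathcal E\vee\sigma(x_t)$ modulo null sets. This is related to the finiteness of the tail field of a finite inhomogeneous chain (Cohn 1970).

For a $\mathcal T$-measurable $Y$ with finitely many values, put $I_t(Y)=H(Y|\mathcal E)-H(Y|\mathcal E,x_t)$. By stationarity, $I:=\sup_YI_t(Y)$ does not depend on $t$. Also $I\le H(\lfloor x_0\rfloor)<\infty$, because $\mathrm E\log(1+\|x_0\|)<\infty$.

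By conditional independence, $H(Y|\mathcal E,x_t)=H(Y|\mathcal E\vee\mathcal P_t)$, which tends to 0 as $t\to\infty$. Hence $H(Y|\mathcal E)\le I$ for all such $Y$. For two such variables $Y$ and $Y'$,

$$H(Y|\mathcal E,x_t)\le H(Y,Y'|\mathcal E)-I_t(Y,Y')\le I-I_t(Y').$$

The right side can be made arbitrarily small, which proves the claim.

*Step 2.* We perturb in the direction $g$ whenever the accumulated perturbation is small. Put $h_0=0$ and, for $t\ge0$,

$$\chi_t=1_{\{|h_t|\le1\}},\qquad\Delta_t=\chi_t\,g(e_t),\qquad h_{t+1}=\mathrm E[h_t+\Delta_t|\mathcal T_{t+1}].$$

By induction and (3), $h_t$ is $\mathcal E_t\vee\sigma(x_t)$-measurable and $|h_t|\le2$. Since $g$ is centered, $\mathrm E[\Delta_t|\mathcal E,x_t]=0$. Step 1 then gives $\mathrm E[h_t|\mathcal T]=0$ for all $t$.

Write $h_t=\sum_{z\in\mathbb Z^p}h_{t,z}1_{\{\lfloor x_t\rfloor=z\}}$, with $\mathcal E$-measurable coefficients bounded by 2. Then

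$$\mathrm E\big|\mathrm E[h_t|\mathcal T_{t+n}]\big|\le2\sum_z\mathrm E\big|\mathrm P(\lfloor x_t\rfloor=z|\mathcal T_{t+n})-\mathrm P(\lfloor x_t\rfloor=z|\mathcal T)\big|=:\delta_n.$$

The number $\delta_n$ does not depend on $t$. It tends to 0 by reverse martingale convergence and dominated convergence. The recursion and the definition of $\chi_t$ give, respectively,

$$\mathrm E|h_{t+n}|\le\delta_n+\sum_{j=t}^{t+n-1}\mathrm E|\Delta_j|,\qquad\mathrm E|\Delta_{t+n}|\ge\langle\mu,|g|\rangle-\mathrm E|h_{t+n}|.$$

So for a fixed large $n$ and all $t\ge0$,

$$\sum_{j=t}^{t+n}\mathrm E|\Delta_j|\ge\langle\mu,|g|\rangle-\delta_n>0.\tag{4}$$

*Step 3.* Let $\bar h_t(x)=\mathrm E[h_t|x_t=x]$ and $\bar\chi_t(x)=\mathrm E[\chi_t|x_t=x]$. As $h_t$ and $\chi_t$ are $\mathcal P_t$-measurable, the Markov property gives

$$\bar h_{t+1}\hat\mu=\big((\bar h_t+\bar\chi_tg)\mu\big)Q.$$

Let $(h,\chi)$ be a weak limit point in $L^2(\hat\mu)^2$ of the Cesàro means of $(\bar h_t,\bar\chi_t)$. Then $h\hat\mu=((h+\chi g)\mu)Q$. Since $g$ is centered, $h\hat\mu$ is also the marginal of $(h+\chi g)\mu$, so this measure lies in $V(\mu)$. Finally, $\langle\mu,\bar\chi_t|g|\rangle=\mathrm E|\Delta_t|$, and (4) gives $\langle\mu,\chi|g|\rangle>0$. □

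*End of the proof of Theorem 4* Take $\mu$ as in Lemma 1. The linear map $w\mu\mapsto w-\int w(\cdot,a)\varphi(\mathrm da|\cdot)$ vanishes at $\mu$. The image $V_0$ of $V(\mu)$ therefore has dimension at most $m$. By Lemma 5, every centered $g\ne0$ has a nonzero multiple $\chi(x)g(x,a)$ in $V_0$.

Every nonnull set $B$ on which $\varphi$ is not a Dirac measure carries a nonzero centered function. Indeed, one can take $1_B(x)(1_O(a)-\varphi(O|x))$ for some $O$ in a countable base of $\mathbb A$. Disjoint sets $B$ give independent elements of $V_0$. So, up to a null set, $\varphi$ randomizes only at atoms of $\hat\mu$.

At an atom $x$ the factor $\chi(x)$ is a nonzero constant, so $V_0$ contains all centered functions carried by $x$. These form a space of dimension $|\operatorname{supp}\varphi(\cdot|x)|-1$. After a change on a null set, $\varphi$ thus has at most $m$ randomizations. If the law of $\xi$ is nonatomic, then $\hat\mu=\mu Q$ has no atoms, and $\varphi$ is deterministic. □

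## 5 Examples

**An inventory problem** Let $x_{t+1}=x_t+a_t-D_t$ on $[-R,M]^p$, where $M\ge1$ and the demands are i.i.d. with values in $[0,R]^p$. Orders are nonnegative integer vectors with $x_t+a_t\in[0,M]^p$. For any feasible problem with continuous costs, Theorem 4 gives an optimal stable control with at most $m$ randomizations. It can be taken deterministic for every nonatomic demand law, including singular ones.

**An example in which the constraints force randomization** Fix any $L$, and let $\mathbb X=\mathbb R^p$, $\mathbb A=\{0,\dots,m\}$ and $b=0$. Put $c(x,a)=\|x\|^2+1_{\{a=0\}}$, $d_i(x,a)=1_{\{a=i\}}$ and $k_i=1/(m+1)$. The only optimal stable measure is the product of $\delta_0$ and the uniform law on $\mathbb A$. It has $H(\mu)=\log(m+1)$.

**An example in which contraction forces randomization** Let $\Lambda=\Lambda(L)>0$. Let $W_s$ be the invariant subspace belonging to the eigenvalues with $0<|\lambda|<1$. On $W_s$ the map $L$ is invertible and multiplies volume by $e^{-\Lambda}$. Give $W_s$ a norm for which $\|L\|<1$.

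Let $U\subset W_s$ be a closed ball about a unit vector, so small that $L^jU\cap U=\emptyset$ for all $j\ge1$. The sets $L^jU$, $j\ge0$, are then pairwise disjoint. Let $U'$ be the concentric ball of half the radius. Take $n$ so large that $L^nU+u\subset U$ for all $u\in U'$.

Choose a maximal set $D\subset U'$ for which the sets $L^nU+u$, $u\in D$, are pairwise disjoint. It is finite, and by maximality the sets $u+L^n(U-U)$ cover $U'$. Comparing volumes gives $|D|\ge4^{-p}e^{n\Lambda}$. The map

$$\zeta(\omega)=\sum_{i\ge0}L^{ni}\omega_i$$

is a continuous injection of $D^{\mathbb N}$ into $U$. It satisfies $\zeta(u\omega)=L^n\zeta(\omega)+u$, where $u\omega$ denotes concatenation.

By Grillenberger (1973), a finite alphabet $D$ carries uniquely ergodic subshifts with entropy arbitrarily close to $\log|D|$. Choose one, $\Sigma\subset D^{\mathbb N}$, whose invariant measure $\sigma$ has entropy $h(\sigma)>\log|D|-1$.

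Let $\mathbb X=\mathbb R^p$, $\mathbb A=D\cup\{0\}$, $b(a)=a$ and $d_i=k_i=0$. Let $c$ be the distance to the compact set

$$Z=\{(L^j\zeta(\omega),0):\omega\in\Sigma,\ 0\le j\le n-2\}\cup\{(L^{n-1}\zeta(\omega),u):u\omega\in\Sigma\}.$$

Draw $u\omega$ from $\sigma$ and, independently, $j$ uniformly from $\{0,\dots,n-1\}$. Take the state $L^j\zeta(\omega)$, with action $u$ if $j=n-1$ and action 0 otherwise. The resulting law $\mu$ is stable and has cost zero. Hypotheses 1 and 2 therefore hold.

Any optimal stable measure is carried by $Z$. Its state moves cyclically through the disjoint sets $U,LU,\dots,L^{n-1}U$, each of which has mass $1/n$. Successive visits to $U$ are at points $\zeta(\omega)$ and $\zeta(u\omega)$ with $u\omega\in\Sigma$. By stationarity, $\omega$ and $u\omega$ have the same law, which must therefore be $\sigma$. So $\mu$ is the only optimal stable measure.

Conditionally on $x_0\in L^{n-1}U$, the entropy of the action given the state is

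$$H(u|\omega)=h(\sigma)>n\Lambda-p\log4-1.$$

For large $n$ this exceeds $\log\ell$, which proves Theorem 2(c). Also $H(\mu)=h(\sigma)/n\ge\Lambda-O(1/n)$. Together with the preceding example, this proves Theorem 2(b). □

**An example with two actions** Consider $x_{t+1}=\alpha x_t+(1-\alpha)a_t$, with $a_t=\pm1$ and $0<\alpha<1/2$. For rational $\alpha$ and rational states, González-Hernández and Villarreal (2009, Sect. 4) show that all stable policies are deterministic. Take instead $\mathbb X=[-1,1]$.

Under any stable measure $x_0=\zeta(a_{-1},a_{-2},\dots)$, where now $\zeta(\omega)=(1-\alpha)\sum_{i\ge0}\alpha^i\omega_i$. This map is injective. Let $\Sigma\subset\{-1,1\}^{\mathbb N}$ be uniquely ergodic with measure $\sigma$, and let $c(x,a)=\operatorname{dist}(x,\zeta(\Sigma))$. With no constraints, the only optimal stable measure has $H(\mu)=h(\sigma)$, which can be arbitrarily close to $\log2$.

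The same system can be written as $x_{t+1}=x_t+a_t$, with $A(x)=\{(1-\alpha)(\pm1-x)\}$. Hence the finiteness of $\mathbb A$ in Theorem 2(a) cannot be weakened to finiteness of each $A(x)$.

**An example with nonatomic noise** Fix $\ell\ge1$ and a transcendental number $\vartheta$. Let $m=0$, let $x=(u,y)\in\mathbb R\times[0,1]$, and let $a=(\eta,i)\in\{-1,1\}\times\{0,\dots,\ell\}$. An action is admissible when $\eta(u-\vartheta)\ge0$. Put $\alpha=1/(2|\mathbb A|)$, and let $b$ be a bijection of $\mathbb A$ onto $\{0,2\alpha,4\alpha,\dots,1-2\alpha\}$. The dynamics are

$$u_{t+1}=\tfrac12u_t+\xi_t,\qquad y_{t+1}=\alpha y_t+b(a_t),$$

where the $\xi_t$ are i.i.d. with law $N(0,3/4)$. The kernel $Q$ is weakly continuous and nonatomic. Under any stable measure, $u_0$ is standard normal and the base-$1/\alpha$ digits of $y_0$ record all past actions.

Let $\mu^*$ be the stable measure under which the $i_t$ are i.i.d., uniform, and independent of $(u_t)$. Its action process is ergodic. Let $G$ be the set of $y$ that record an action sequence with the block frequencies of this process. Choose a compact $K\subset G$ with $\kappa:=\mu^*(y\in K)>0$, and put

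$$c(x,a)=u^2+1_{\{y\notin K\}}.$$

Hypothesis 1 holds. For any stable $\mu$, the event $\{y_0\in G\}$ is shift invariant. If it has positive probability, the ergodic theorem shows that, conditionally on it, the action process has the same law as under $\mu^*$. Thus $\langle\mu,c\rangle=2-\kappa\,\mathrm P(y_0\in G)$, and every optimal $\mu$ has the action law of $\mu^*$.

Let $\mu$ be optimal. Fix $i$ and a bounded measurable $\psi$, and put

$$Y=\Big(1_{\{i_0=i\}}-\frac1{\ell+1}\Big)\psi(y_0),\qquad g(u)=\mathrm E[Y|u_0=u].$$

The product $Y\eta_j$ is a function of the action process, so $\mathrm E[Y\eta_j]=0$ for all $j\ge1$. Let $g_n$ and $s_n$ be the coefficients of $g$ and of $\operatorname{sign}(u-\vartheta)$ in the orthonormal Hermite basis. The transition operator of $(u_t)$ is diagonal in this basis, with eigenvalues $2^{-n}$. Hence

$$\sum_{n\ge0}g_ns_n2^{-jn}=0\qquad\text{for all }j\ge1.$$

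The zeros of the power series $\sum g_ns_nz^n$ accumulate at 0, so $g_ns_n=0$ for every $n$. Now $s_0\ne0$. For $n\ge1$, $s_n$ is a nonzero multiple of the Hermite polynomial $\mathrm{He}_{n-1}(\vartheta)$, which does not vanish because $\vartheta$ is transcendental. So $g=0$.

As $\psi$ and $i$ are arbitrary, $i_0$ is uniform on $\ell+1$ values given $x_0$. Consequently no optimal stable control is $\ell$-randomized. The lattice conditions in Theorem 4 therefore cannot simply be omitted.

For $\ell=1$, this example also contradicts Theorem 2 of González-Hernández and Villarreal (2009). Their proof tests extremality by changing a control at a single state. Such a change leaves the measure $\hat\mu\otimes\varphi$ unaltered when $\hat\mu$ is nonatomic, so it does not identify the extreme measures.
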